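# A short proof of ball convergence for combined three-step methods in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the ball convergence theorem of Argyros, Behl, González and Motsa for a family of three-step methods in Banach space. The operator is continuously differentiable on a convex set, and its derivative is invertible at the solution and satisfies generalized Lipschitz conditions. The middle step is assumed to obey an error bound, whose printed form we correct. The estimates for the first and last steps and the uniqueness of the solution all follow from one mean value inequality. The radius of convergence, the error bounds and the uniqueness ball are retained in full.

**Mathematics Subject Classification (2010):** 65J15, 65H10, 47J25.

**Keywords:** Three-step method, ball convergence, Banach space, mean value inequality.

## 1. Introduction

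Let $\mathbb X$ and $\mathbb Y$ be Banach spaces over $S=\mathbb R$ or $\mathbb C$, and let $L(\mathbb X,\mathbb Y)$ be the space of bounded linear operators between them. We consider the equation

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb D\to\mathbb Y$ is continuously Fréchet-differentiable on a convex set $\mathbb D\subseteq\mathbb X$. A ball convergence theorem for an iterative method specifies a ball about a solution $x^*$ from every point of which the iterates tend to $x^*$.

The method considered here is

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=\phi(x_n,F(x_n),F'(x_n),F'(y_n)),\\
x_{n+1}&=z_n-\beta A_n^{-1}F(z_n),
\end{aligned}\tag{1.2}
$$

where $A_n=(\beta-\alpha)F'(x_n)+\alpha F'(y_n)$, $\alpha,\beta\in S$ and $\beta\ne0$. The map $\phi$ is an inner method about which only an error bound is assumed.

As reported in [1], Chen and Qian [3] analysed (1.2) on the real line by Taylor expansion. That approach does not reach an equation as simple as

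$$x+\tfrac23\,x|x|^{1/2}=0,$$

whose left side has no second derivative at the root. Argyros, Behl, González and Motsa [1, Theorem 2.1] obtained a convergence ball, error bounds and a uniqueness ball from conditions on $F'$ alone. Related results for other multi-step methods appear in [2, 8].

The proof in [1] is the only one of that theorem known to us. It builds the radius from the zeros of four auxiliary functions. It then treats the Newton step, the last step and uniqueness by three separate computations, the third of which inverts an averaged derivative.

Our observation is that all three concern a map $u\mapsto u-TF(u)$, with $T$ linear, which fixes $x^*$. One mean value inequality for this map covers them, with

$$T=F'(x_n)^{-1},\qquad T=\beta A_n^{-1},\qquad T=F'(x^*)^{-1}.$$

Each case then takes a one-line bound on an operator norm. No averaged derivative is formed or inverted, and no zeros have to be located. We prove the whole theorem in this way, after correcting a misprint in its hypothesis on $\phi$ without which it is false (Remark 2.2(a)).

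The tools are classical, and only their arrangement is ours. The map $u-TF(u)$ is familiar from the modified Newton method [7], and our normalization is the affine invariance of Deuflhard and Heindl [4]. The use of $T=F'(x^*)^{-1}$ for uniqueness follows the treatment of Newton's equation by Wang [9]. Radii defined by a supremum, and reduction to a single iteration, are found in Ferreira [5] and in Ferreira and Gonçalves [6]. The functions $g_1,g_2,g_3$ and $p$ below are those of [1].

Section 2 contains the theorem and its proof, and Section 3 computes the radius in two examples.

## 2. Local convergence

We first fix the scalar data. Let $v,w_0,w:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $w_0(0)=w(0)=0$, and put

$$r_0=\sup\{t\ge0:w_0(t)<1\}\in(0,\infty]. \tag{2.1}$$

Let $\bar g_2:[0,r_0)\to[0,\infty)$ be continuous and nondecreasing, let $m\ge1$, and write $\lambda=\alpha/\beta$. For $0\le t<r_0$ set

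$$g_1(t)=\frac{\int_0^1w((1-\theta)t)\,d\theta}{1-w_0(t)},\qquad g_2(t)=\bar g_2(t)\,t^{m-1},$$

$$p(t)=|1-\lambda|\,w_0(t)+|\lambda|\,w_0(g_1(t)t),$$

and, where $p(t)<1$,

$$g_3(t)=\left(1+\frac{\int_0^1v(\theta g_2(t)t)\,d\theta}{1-p(t)}\right)g_2(t).$$

These functions are continuous and nondecreasing, and $g_1(0)=p(0)=0$. As in [1], we assume that

$$(1+v(0))\,\bar g_2(0)<1\quad\text{if } m=1, \tag{2.2}$$

so that $g_3(0)<1$ for every $m\ge 1$. The radius

$$r=\sup\{t\in[0,r_0): g_1(t)<1,\ p(t)<1,\ g_3(t)<1\} \tag{2.3}$$

is therefore positive, and by monotonicity

$$w_0(t)<1,\quad g_1(t)<1,\quad p(t)<1,\quad g_2(t)\le g_3(t)<1\qquad(0\le t<r). \tag{2.4}$$

We write $U(x,\rho)$ and $\bar U(x,\rho)$ for the open and closed balls. Besides the fundamental theorem of calculus, we use only Banach's lemma [7]: if $B\in L(\mathbb X,\mathbb X)$ and $\|I-B\|\le q<1$, then $B$ is invertible and $\|B^{-1}\|\le1/(1-q)$.

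**Theorem 2.1.** *Let $F:\mathbb D\subseteq\mathbb X\to\mathbb Y$ be continuously Fréchet-differentiable on the convex set $\mathbb D$, and let the scalar data be as above, including (2.2). Let $x^*\in\mathbb D$ satisfy $F(x^*)=0$ and $F'(x^*)^{-1}\in L(\mathbb Y,\mathbb X)$. Assume that, for all $x\in\mathbb D$,*

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le w_0(\|x-x^*\|), \tag{2.5}$$

*and that, for all $x,y\in\mathbb D_0:=\mathbb D\cap U(x^*,r_0)$,*

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le w(\|x-y\|), \tag{2.6}$$

$$\|F'(x^*)^{-1}F'(x)\|\le v(\|x-x^*\|). \tag{2.7}$$

*Assume also that*

$$\|\phi(x,F(x),F'(x),F'(y))-x^*\|\le\bar g_2(\|x-x^*\|)\,\|x-x^*\|^m \tag{2.8}$$

*whenever $x,y\in\mathbb D_0$ and $F'(x)(x-y)=F(x)$, and that*

$$U(x^*,r)\subseteq\mathbb D. \tag{2.9}$$

*Then, for every $x_0\in U(x^*,r)$, the iterates (1.2) are well defined, lie in $U(x^*,r)$ and converge to $x^*$. With $t_n=\|x_n-x^*\|$, they satisfy*

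$$\|y_n-x^*\|\le g_1(t_n)\,t_n\le t_n<r, \tag{2.10}$$

$$\|z_n-x^*\|\le g_2(t_n)\,t_n\le t_n, \tag{2.11}$$

$$\|x_{n+1}-x^*\|\le g_3(t_n)\,t_n\le t_n. \tag{2.12}$$

*If $R>0$ satisfies*

$$\int_0^1w_0(\theta R)\,d\theta<1, \tag{2.13}$$

*then (1.1) has no solution other than $x^*$ in $\mathbb D\cap\bar U(x^*,R)$.*

*Proof.* Replace $F$ by $u\mapsto F'(x^*)^{-1}F(x^*+u)$ and translate all points by $-x^*$. The first and last steps of (1.2) keep their form, and the middle step is used only through (2.8). So we may assume that $\mathbb Y=\mathbb X$, $x^*=0$ and $F'(0)=I$.

For $u\in\mathbb D$ and $T\in L(\mathbb X,\mathbb X)$, integrating the derivative of $\theta\mapsto\theta u-TF(\theta u)$ over $[0,1]$ gives

$$\|u-TF(u)\|\le\|u\|\int_0^1\|I-TF'(\theta u)\|\,d\theta. \tag{2.14}$$

Suppose that $t=\|x_n\|<r$, so that (2.4) holds. Note that $U(0,r)\subseteq\mathbb D_0$.

Since $\|I-F'(x_n)\|\le w_0(t)<1$, Banach's lemma provides $T=F'(x_n)^{-1}$, and by (2.6)

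$$\|I-TF'(\theta x_n)\|=\|T(F'(x_n)-F'(\theta x_n))\|\le\frac{w((1-\theta)t)}{1-w_0(t)}.$$

Thus (2.14) with $u=x_n$ gives (2.10). In particular $y_n\in\mathbb D_0$, so (2.8) gives (2.11).

The operator $I-\beta^{-1}A_n=(1-\lambda)(I-F'(x_n))+\lambda(I-F'(y_n))$ has norm at most $p(t)<1$, by (2.5) and (2.10). Banach's lemma provides $T=\beta A_n^{-1}$, and by (2.7) and (2.11)

$$\|I-TF'(\theta z_n)\|\le1+\frac{v(\theta g_2(t)t)}{1-p(t)}. \tag{2.15}$$

Thus (2.14) with $u=z_n$ gives (2.12).

By induction, all iterates exist and $t_n\le t_0$. Since $g_3$ is nondecreasing, $t_n\le g_3(t_0)^n\,t_0\to0$.

Finally, let $u\in\mathbb D$ with $F(u)=0$ and $\|u\|\le R$. Then (2.14) with $T=I$, together with (2.5), gives $\|u\|\le\|u\|\int_0^1w_0(\theta R)\,d\theta$. By (2.13), $u=0$. $\square$

**Remark 2.2.** (a) In [1, (2.11)], condition (2.8) is printed without the term $-x^*$ on the left, although the proof there uses it as a bound for $\|z_0-x^*\|$. The correction is necessary. Take $F(x)=x-1$ on $\mathbb R$ and

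$$\phi\equiv0,\quad \alpha=\beta=1,\quad m=2,\quad w_0(t)=w(t)=t,\quad v(t)=\bar g_2(t)=1+t.$$

The printed hypotheses hold and $r\le1$. However, $|z_0-x^*|=1>|x_0-x^*|$ for every $x_0\in U(x^*,r)$, contrary to (2.11).

(b) With this correction, Theorem 2.1 contains all of [1, Theorem 2.1]. The radius in [1, (2.5)] is $\min\{r_1,r_3\}$. Here $r_1$ is the first zero of $g_1-1$, and $r_3$ is the first zero of $g_3-1$ in the interval where $p<1$. Whenever these zeros exist, continuity and monotonicity show that $\min\{r_1,r_3\}$ equals (2.3).

Our hypotheses are slightly weaker. We do not need the limit condition [1, (2.3)], the inclusion of the closed ball in $\mathbb D$, or the restriction $R\ge r$. We also require (2.8) only when $y$ is the Newton iterate of $x$.

(c) Changing one line of the proof improves the last estimate. For $T=\beta A_n^{-1}$ we have $I-T=T(\beta^{-1}A_n-I)$, so $\|I-T\|\le p(t)/(1-p(t))$. In place of (2.15), use the identity

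$$I-TF'(\theta z_n)=(I-F'(\theta z_n))+(I-T)F'(\theta z_n).$$

Then (2.14) gives (2.12) with $g_3$ replaced by the continuous nondecreasing function

$$\tilde g_3(t)=g_2(t)\int_0^1\left[w_0(\theta g_2(t)t)+\frac{p(t)}{1-p(t)}\,v(\theta g_2(t)t)\right]d\theta .$$

Consequently the theorem holds with $\tilde g_3$ in place of $g_3$ and with

$$\tilde r=\sup\{t\in[0,r_0): g_1(t)<1,\ g_2(t)<1,\ p(t)<1,\ \tilde g_3(t)<1\}$$

in place of $r$ throughout, including in (2.9).

By (2.4), $\tilde g_3\le g_3$ on $[0,r)$, so $\tilde r\ge r$. Since $\tilde g_3(0)=0$, the convergence is superlinear. For the same reason, this version needs only $\bar g_2(0)<1$ in place of (2.2) when $m=1$.

## 3. Numerical examples and applications

In both examples $x^*=0$ and $F'(0)=I$. We take $\alpha=0$, $\beta=1$ and $z_n=y_n$, so that $p=w_0$. The estimate for the Newton step in the proof above is valid at every point of $\mathbb D_0$. Hence (2.2) and (2.8) hold with $m=1$ and $\bar g_2=g_1$. By (2.5), we may take $v\equiv2$ in (2.7).

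**Example 3.1.** Following [1, Example 3.3], let $\mathbb X=\mathbb Y=C[0,1]$ with the maximum norm, $\mathbb D=\bar U(0,1)$, and

$$F(\varphi)(s)=\varphi(s)-5s\int_0^1\theta\,\varphi(\theta)^3\,d\theta.$$

Since $\|F'(\varphi)-F'(\psi)\|\le\frac{15}{2}\|\varphi^2-\psi^2\|$, we can use $w_0(t)=\frac{15}2t$ and $w(t)=15t$. Then $r_0=2/15$, and with $\tau=\frac{15}2t$,

$$g_1=g_2=\frac{\tau}{1-\tau},\qquad g_3=\frac{\tau(3-\tau)}{(1-\tau)^2},\qquad \tilde g_3=\frac{\tau^2(\tau+4)}{2(1-\tau)^2}.$$

The equation $g_3=1$ reduces to $2\tau^2-5\tau+1=0$, so

$$r=\frac{5-\sqrt{17}}{30}\approx0.0292.$$

At $\tau=2/5$ we have $g_1=g_2=2/3$ and $\tilde g_3=44/45$. Remark 2.2(c) therefore gives $\tilde r>4/75\approx0.0533$. The solution is unique in $U(0,4/15)$.

Here $p-1$ has no zero in $(0,r_0)$. The construction of the radius in [1] presupposes such a zero, whereas (2.3) does not.

**Example 3.2.** For the equation in the introduction, $\mathbb D=\mathbb R$ and $F'(x)=1+|x|^{1/2}$. We can use $w_0(t)=w(t)=\sqrt t$. With $\tau=\sqrt t$,

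$$g_1=g_2=\frac{2\tau}{3(1-\tau)},\qquad g_3=\frac{2\tau(3-\tau)}{3(1-\tau)^2}.$$

The equation $g_3=1$ reduces to $5\tau^2-12\tau+3=0$, so

$$r=\left(\frac{6-\sqrt{21}}5\right)^2\approx0.0804.$$
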